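Claude

*Autonomous unpublished manuscript*

# NONPARAMETRIC LOGISTIC REGRESSION ON GRAPHS: MINIMAX RISK AND LOGARITHMIC SOBOLEV INEQUALITIES

ABSTRACT. Independent binary responses are observed at the $n$ vertices of a connected weighted graph. The success probabilities have Fisher information at most $B$, and the log odds are not assumed to be bounded. We determine the minimax Kullback-Leibler risk up to universal constant factors, for every such graph and every $B>0$. Its order is $\inf_t\{tB+\Phi(t)\}$, where $\Phi(t)$ is the least mass of a weight for which a logarithmic Sobolev inequality holds with constant $t$. One estimator attains this order for all $B$. The risk carries no logarithmic factor on lattices of fixed dimension, but it does on expanders. The Laplacian eigenvalues determine it to within a factor of order $\log\log n$, and this is sharp. The proof rests on an extremal partition of unity and on time reversal.

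## 1. INTRODUCTION

What does it cost, in Kullback-Leibler risk, to estimate probabilities that may come arbitrarily close to zero or one? EGGERMONT and LARICCIA (2003) study this question for binary regression on an interval. Following GOOD (1971), they measure roughness by the Fisher information $\int |p'|^2/\{p(1-p)\}$. When it is finite, a truncated penalized likelihood estimator converges at the rate $n^{-2/3}\log n$, and they suspect that the logarithm is superfluous. Their wider aim is a treatment of small probabilities that does not depend on special features of the problem. We give one for the Fisher information on an arbitrary finite design, by finding the quantity that governs the minimax risk.

Let the design points be $x=1,\dots,n$. We observe independent $y(x)\in\{0,1\}$ with

$$(1.1)\qquad \mathbb P[\,y(x)=1\,]=p(x),\qquad 0\le p(x)\le 1 .$$

The geometry of the design is described by symmetric weights $w(x,x')\ge0$, and the resulting graph is always assumed to be connected. A sum without an index runs over the design points, and $\|\cdot\|$ is the Euclidean norm. The Laplacian and its quadratic form are

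$$(1.2)\qquad Lg(x)=\sum_{x'}w(x,x')\{g(x)-g(x')\},\qquad \mathcal E(g)=\sum g\,Lg=\tfrac12\sum_{x,x'}w(x,x')\{g(x)-g(x')\}^2 .$$

Apart from a factor $4$, the analogue of the Fisher information is

$$(1.3)\qquad \mathrm{RP}(p)=J(p)+J(1-p),\qquad\text{where}\quad J(f)=\mathcal E(\sqrt f\,).$$

Errors are measured by

$$(1.4)\qquad \mathrm{KL}(p,q)=\sum\Big\{p\log\frac pq+q-p\Big\},\qquad \Lambda(p,q)=\mathrm{KL}(p,q)+\mathrm{KL}(1-p,1-q),$$

without division by $n$. The object of study is

$$(1.5)\qquad \mathrm{Risk}(B)=\inf_{\hat p}\ \sup_{\mathrm{RP}(p)\le B}\ \mathbb E\,\Lambda(p,\hat p).$$

For $t>0$, call a positive function $\rho$ *$t$-admissible* if

$$(1.6)\qquad \sum f\log\frac f\rho\le t\,J(f)\qquad\text{for all probability vectors } f ,$$

and put

$$(1.7)\qquad \Phi(t)=\min\Big\{\sum\rho\ :\ \rho\text{ is $t$-admissible}\Big\},\qquad \Psi(B)=\inf_{t>0}\{\,tB+\Phi(t)\,\}.$$

One has $1\le\Phi(t)\le n$. The value $1$ occurs exactly when the uniform distribution satisfies the logarithmic Sobolev inequality of GROSS (1975) with constant $t$. In general, $t$ plays the part of a squared bandwidth and $\Phi(t)$ that of the degrees of freedom.

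(1.8) MAIN THEOREM. *There are universal constants $c,C>0$ such that, on every finite connected weighted graph, the following hold for the model (1.1).*

*(a) There is an estimator $\hat p$, depending only on the graph and the data, with*

$$\mathbb E\,\Lambda(p,\hat p)\le C\,\Psi\big(\mathrm{RP}(p)\big)\qquad\text{for all } p\in[0,1]^n .$$

*(b) For every $B>0$,*

$$c\,\Psi(B)\le \mathrm{Risk}(B)\le C\,\Psi(B).$$

With Gaussian noise and squared error, a bound on $\mathcal E$ defines an ellipsoid, and the minimax risk depends on the eigenvalues of $L$ alone, cf. PINSKER (1980). For (1.5) this is false, and the theorem tells by how much. It also tells when a logarithm must be paid.

(1.9) COROLLARY. *(a) On the lattice $\{1,\dots,m\}^d$ with unit weights, for $n=m^d$ and $0<B\le n$,*

$$\mathrm{Risk}(B)\asymp 1+n^{2/(d+2)}B^{d/(d+2)},$$

*with constants depending on $d$.*

*(b) Suppose that $L(x,x)\le\Delta$ for all $x$ and that the second smallest eigenvalue of $L$ is at least $\lambda>0$. Then, for $0<B\le n/2$,*

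$$\mathrm{Risk}(B)\asymp 1+B\log(n/B),$$

*although $\sqrt p$ and $\sqrt{1-p}$ can be estimated with expected squared error $\mathcal O(1+B)$. The constants depend on $\Delta$ and $\lambda$.*

*(c) Let $H(B)=\inf_{t>0}\{tB+\operatorname{tr}e^{-tL}\}$. On every connected graph with $n\ge16$, and for all $B>0$,*

$$c\,H(B)/\log\log n\le \mathrm{Risk}(B)\le C\,H(B).$$

*For each $n=2^d\ge16$, there are two connected weighted graphs with the same Laplacian eigenvalues such that $\mathrm{Risk}(1)\le C$ on one and $\mathrm{Risk}(1)\ge c\log\log n$ on the other.*

An equispaced design on an interval corresponds to $d=1$ and $B\asymp1/n$ in (a), which gives the risk $n^{-2/3}$ per design point.

Minimax rates on graphs were obtained by KIRICHENKO and VAN ZANTEN (2018), for squared error and polynomially growing eigenvalues. For binary responses, they assume smooth log odds and bounded eigenfunctions. Under logarithmic loss, AVITAL et al. (2020) treat Lipschitz functions by truncation, and SADHANALA et al. (2022) treat trend filtering on lattices. The entropy methods of YANG and BARRON (1999) and BILODEAU, FOSTER and ROY (2023) are far more general. However, without bounded likelihood ratios, the passage from Hellinger to Kullback-Leibler distance leaves logarithmic gaps, and part (b) of the corollary shows that such gaps can be real. See COMPTON et al. (2026) for the effect of unbounded ratios in mixture models. LI and ZADIK (2026) relate logarithmic Sobolev inequalities to a different problem, Bayes estimation in Gaussian noise under a log-concave prior. We know of no earlier determination of (1.5) up to constants for general graphs.

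(1.10) REMARK. The estimator in the theorem is not the maximum penalized likelihood estimator, and we do not claim that it can be computed efficiently. The constants produced by the proof are poor.

## 2. THE INGREDIENTS OF THE UPPER BOUND

From now on, $c$ and $C$ denote universal positive constants, and $\log_+=\max(\log,0)$. Let $N(\lambda)$ be the number of eigenvalues of $L$ in $[0,\lambda]$, counted with multiplicity. Replacing $w$ by $tw$ reduces statements about a general $t$ to $t=1$.

**The main ingredient** is a smoother with about $\Phi(1)$ degrees of freedom that does not seriously underestimate any smooth nonnegative function. Applied to a function $\mu$ of large mass, (1.6) produces an error term $(\sum\mu)\log\sum\mu$. The smoother removes this logarithm.

(2.1) THEOREM. *There are matrices $T$ and $S$ with $0\le T\le S$ entrywise, and a positive function $\sigma$ with*

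$$T(x,x')\le\sigma(x)\quad\text{for all }x,x',\qquad \sum\sigma\le C\,\Phi(1),$$

*such that, for a universal constant $C_1$ and all $\mu\ge0$,*

$$(2.2)\qquad \sum\mu\log_+\frac{\mu}{T\mu}\le C_1\Big\{J(\mu)+\sum\mu\Big\},$$

$$(2.3)\qquad \sum S\mu=\sum\mu,\qquad \mathrm{KL}(\mu,S\mu)\le C\,J(\mu).$$

The proof occupies §§ 3–5. In § 6 we deduce that, for a universal $\varepsilon\in(0,1]$,

$$(2.4)\qquad N(\varepsilon)\le C\,\Phi(1).$$

**The other ingredient** is a pilot estimator of $\sqrt p$. Because of the term $\sum\mu$, we can afford to apply (2.2) only to what the pilot has missed. The following is proved in § 7.

(2.5) LEMMA. *Let $B\ge0$ and $\lambda>0$. From independent Bernoulli variables $z(x)$ with means $p(x)/2$, one can construct $\gamma\in[0,1]^n$ with $\mathcal E(\gamma)\le B$ such that*

$$\mathbb E\,\|\gamma-\sqrt p\,\|^2\le C\{B/\lambda+N(\lambda)\}\qquad\text{whenever } J(p)\le B .$$

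**Together they give** the upper bound for known $B$.

(2.6) PROPOSITION. *For each $B\ge0$, there is a positive randomized estimator $q$ with $\mathbb E\,\mathrm{KL}(p,q)\le C\,\Psi(B)$ for all $p\in[0,1]^n$ satisfying $J(p)\le B$.*

PROOF. By scaling, it suffices to obtain the bound $CD$, where $D=B+\Phi(1)$. Write $g=\sqrt p$. Form $z$ from $y$ by keeping each success independently with probability $\frac12$, and let $\gamma$ be the pilot for $\lambda=\varepsilon$. By (2.4), $\mathbb E\|\gamma-g\|^2\le CD$. Define

$$(2.7)\qquad q=\sigma+\max\{\gamma^2,\ \tfrac18Ty\}.$$

First we bound the mass added to $\gamma^2$. We have

$$(Ty-8\gamma^2)_+\le (Ty-2Tp)_++2(Sp-2p)_++4(p-2\gamma^2)_+ .$$

Since $(a-b)_+\le a^2/(4b)$ for $b>0$, and $\operatorname{Var}(Ty)\le\sigma\,Tp$, the first term has mean at most $\sigma/4$. For the other two, use $(a-2b)_+\le2(\sqrt a-\sqrt b)^2$, the inequality $\|\sqrt p-\sqrt{Sp}\|^2\le \mathrm{KL}(p,Sp)$, and (2.3). The result is

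$$(2.8)\qquad \mathbb E\sum(q-\gamma^2)\le CD .$$

Where $p\le4q$, the summand of $\mathrm{KL}(p,q)$ is at most

$$(p-q)^2/q\le 9(g-\sqrt q)^2\le18\{(g-\gamma)^2+q-\gamma^2\},$$

so these points contribute at most $CD$ in expectation.

Let $\xi=(g-\gamma)_+$. Where $p>4q$, we have $p\le4\xi^2$, and the summand is at most

$$(2.9)\qquad p\log\frac pq\le4\xi^2\Big\{\log32+\log_+\frac{\xi^2}{T(\xi^2)}+\frac{T(\xi^2)}{Ty+\sigma}\Big\}.$$

Since $J(\xi^2)\le\mathcal E(g-\gamma)\le4B$, inequality (2.2) shows that the first two terms contribute at most $CD$ in expectation.

For the third term, condition on $z$, which fixes $\xi$. The $y(x)$ remain independent, with means at least $p(x)/2\ge \xi(x)^2/2$. If $Y=\sum_j a_jy_j$ with independent Bernoulli $y_j$ and $0<a_j\le\sigma$, then

$$1\ge\sum_j\mathbb E\Big[\frac{a_jy_j}{Y};\,y_j=1\Big]\ge \mathbb E[Y]\ \mathbb E\Big[\frac1{Y+\sigma}\Big].$$

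So the last ratio in (2.9) has conditional mean at most $2$, and the third term contributes at most $8\,\mathbb E\|\xi\|^2\le CD$. Q.e.d.

In § 8 we remove the dependence on $B$, which completes part (a) of the Main Theorem. The lower bound is proved in § 9, and Corollary (1.9) in § 10.

## 3. CONVEXITY INEQUALITIES

We begin with some simple facts. The functional $J$ is homogeneous of degree one and subadditive. Taking point masses in (1.6) gives $\rho(x)\ge e^{-tL(x,x)}$, so the minimum in (1.7) is attained. The function $\Phi$ is nonincreasing. Taking geometric means of admissible weights and using Hölder's inequality shows that it is log-convex, hence continuous.

Expanding the squares gives, for $v>0$ and any $h$,

$$(3.1)\qquad \mathcal E(vh)-\sum h^2\,vLv=\tfrac12\sum_{x,x'}w(x,x')\,v(x)v(x')\{h(x)-h(x')\}^2 .$$

This ground state identity is the graph version of the strong convexity identity (3.6) of EGGERMONT and LARICCIA (2003). It implies that $\sum\mu\,Lv/v\le J(\mu)$ for all $\mu\ge0$.

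Let $P_u=e^{-uL}$ and $R=(I+L)^{-1}$. Both are symmetric stochastic matrices. Apply the last inequality to $P_uv$ and integrate in $u$, and apply it also to $Rv$. This yields the inequalities of DONSKER and VARADHAN (1975),

$$(3.2)\qquad \sum\mu\log\frac v{P_uv}\le uJ(\mu),\qquad \sum\mu\log\frac v{Rv}\le\sum\mu\Big(\frac v{Rv}-1\Big)\le J(\mu).$$

Next comes the Euler equation for extremal functions, cf. ROTHAUS (1981).

(3.3) LEMMA. *Let $\tau>0$, and suppose that $\sum f\log f-\tau J(f)\le\sum Vf$ for all probability vectors $f$. If $f$ gives equality, then $g=\sqrt f$ is positive everywhere and $V=\log f-\tau Lg/g$.*

PROOF. If $g$ vanishes somewhere, then it vanishes at a neighbor of a point where it is positive. Raise it there to $\delta$ and renormalize. Then $J$ decreases by an amount of order $\delta$, while the other terms change by $\mathcal O(\delta^2\log(1/\delta))$. This contradicts the hypothesis, so $g>0$.

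The Lagrange condition now says that $\log f-\tau Lg/g-V$ is constant. Summing against $f$ shows that the constant is zero. Q.e.d.

We also need (1.6) with $\log_+$ in place of $\log$.

(3.4) LEMMA. *There is a positive $\rho$ with $\sum\rho=\Phi(1)$ such that*

$$\sum f\log_+\frac f\rho\le 8J(f)+5\qquad\text{for all probability vectors } f.$$

PROOF. Let $\rho=R\rho_o$, where $\rho_o$ attains $\Phi(1)$. By (3.2), $\rho$ is $2$-admissible. Also $L\rho\ge-\rho$, so $v=\sqrt\rho$ satisfies $Lv\ge -v/2$ by concavity of the square root.

Put $g=\sqrt f$ and $h=(g-v)_+$. Since $hv\le f/4$,

$$\mathcal E(h)\le\sum h\,L(g-v)\le\tfrac12\mathcal E(h)+\tfrac12J(f)+\tfrac18 ,$$

whence $\mathcal E(h)\le J(f)+\frac14$. As $\|h\|\le1$, admissibility gives $\sum h^2\log(h^2/\rho)\le2J(f)+\frac12$. Where $h>0$, the negative part of the summand is at most $\rho/e\le f/e$. Hence

$$\sum h^2\log_+(h^2/\rho)\le2J(f)+\tfrac12+\tfrac1e .$$

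Finally, $f\log_+(f/\rho)\le f\log4+4h^2\log_+(h^2/\rho)$, as one sees by separating the cases $g\le2v$ and $g>2v$. Q.e.d.

## 4. AN EXTREMAL PARTITION OF UNITY

In this section and the next, $\rho$ is the weight of Lemma (3.4). We split the constant function into pieces that satisfy ordinary logarithmic Sobolev inequalities. Mixture decompositions are a familiar route to functional inequalities, see, e.g., ELDAN, KOEHLER and ZEITOUNI (2022). The one used here comes from a variational problem.

Consider the concave envelope of the continuous function $f\mapsto\sum f\log f-16J(f)$ on the simplex. At the uniform distribution, the envelope has a supporting affine function $f\mapsto\sum Vf$, and by Carathéodory's theorem its value is attained by a finite mixture. Thus there are probability vectors $f_i=g_i^2$ and numbers $\nu_i>0$ with

$$(4.1)\qquad \sum_i\nu_if_i\equiv1,\qquad \sum f\log f-16J(f)\le\sum Vf\quad\text{for all probability vectors } f,$$

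and equality holds for every $f_i$. By Lemma (3.3), the $f_i$ are positive. For $\mu\ge0$, define

$$m_i=m_i(\mu)=\sum\mu f_i,\qquad\text{and let}\qquad a=\sum_i\nu_if_i\log_+\frac{f_i}\rho .$$

The function $a\ge0$ measures how much too narrow the pieces are. The second inequality below says that wherever they are too narrow, the logarithmic Sobolev inequality improves by a corresponding amount.

(4.2) LEMMA. *For all nonzero $\mu\ge0$ and all probability vectors $f$,*

$$(4.3)\qquad \sum_i\nu_i\sum\mu f_i\log\frac\mu{m_i}\le16J(\mu),$$

$$(4.4)\qquad \sum f\log\frac f\rho+\sum af\le32J(f)+12 .$$

PROOF. Let $k=\sum_i\nu_i\,g_iLg_i$. By Cauchy-Schwarz, $\sum_i\nu_ig_i(x)g_i(x')\le1$. So (3.1) gives

$$(4.5)\qquad \sum_i\nu_iJ(\mu f_i)\le J(\mu)+\sum\mu k .$$

Apply (4.1) to $\mu f_i/m_i$, and insert $V=\log f_i-16Lg_i/g_i$. This gives

$$\sum\mu f_i\log\frac\mu{m_i}\le16\Big\{J(\mu f_i)-\sum\mu\, g_iLg_i\Big\},$$

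and (4.3) follows from (4.5).

Now take $\mu=f$, so that $\sum_i\nu_im_i=1$. We have

$$\log_+\frac{f_i}\rho\le\log_+\frac{ff_i}{m_i\rho}+\log_+\frac{m_i}f,\qquad f\log_+\frac{m_i}f\le m_i .$$

Lemma (3.4), applied to each $ff_i/m_i$, and (4.5) therefore yield

$$(4.6)\qquad \sum af\le8J(f)+8\sum kf+6 .$$

On the other hand, averaging the Euler equations with the weights $\nu_if_i$ shows that

$$V=\sum_i\nu_if_i\log f_i-16k\le\log\rho+a-16k .$$

So (4.1) implies $\sum f\log(f/\rho)\le16J(f)+\sum af-16\sum kf$. Adding twice (4.6) gives (4.4). Q.e.d.

## 5. THE SMOOTHING KERNEL

Here we prove Theorem (2.1). Each piece is cut down to the height $\rho$. It then diffuses, and is allowed to grow back at the rate $a/32$.

Let $\omega$ be the Markov chain with generator $-L$, and let $\mathbb E_x$ denote expectation when $\omega_0=x$. Put $s=128$ and $A(u,u')=\frac1{32}\int_u^{u'}a(\omega_r)\,dr$. Define

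$$(5.1)\qquad h_{i,u}(x)=\mathbb E_x\min\big\{f_i(\omega_u),\ \rho(\omega_u)\,e^{A(0,u)}\big\},\qquad h_i=\frac1s\int_0^sh_{i,u}\,du,\qquad \sigma_o=\sum_i\nu_ih_i^2 ,$$

and the operators

$$G\mu=\sum_i\nu_im_i\min\{h_i,\sigma_o\},\qquad Q\mu=\sum_i\nu_im_if_i,\qquad \bar P=\frac1s\int_0^sP_u\,du .$$

The objects of Theorem (2.1) are

$$(5.2)\qquad T=RG,\qquad S=R\bar PQ,\qquad \sigma=R\sigma_o .$$

Since $h_{i,u}\le P_uf_i$, we have $T\le S$. By (4.1), $G(x,x')\le\sigma_o(x)$, and so $T(x,x')\le\sigma(x)$. All three factors of $S$ preserve sums. Jensen's inequality and (4.3) give $\sum\mu\log(\mu/Q\mu)\le16J(\mu)$. By (3.2) and Jensen's inequality, the factors $\bar P$ and $R$ add at most $64J(\mu)$ and $J(\mu)$. This proves (2.3).

(5.3) LEMMA. $\ \sum\sigma\le e^{12}\,\Phi(1)$.

PROOF. Let $M(u)=\sum_i\nu_i\|h_{i,u}\|^2$, a continuous function of $u$. By convexity, it suffices to show that $M(u)\le e^{12}\Phi(1)$ for all $u$. To begin with, $M(0)\le\sum_i\nu_i\sum f_i\rho=\Phi(1)$.

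Each $h=h_{i,u}$ has $\sum h\le1$, so Jensen's inequality gives $\sum h^2\log(h/\|h\|^2)\ge0$. Also, $\sum_i\nu_ih_{i,u}\le1$ pointwise. With the log-sum inequality, we get

$$(5.4)\qquad \sum_i\nu_i\sum h_{i,u}^2\log\frac{h_{i,u}^2}{\rho\,\|h_{i,u}\|^2}\ \ge\ \sum_i\nu_i\sum h_{i,u}^2\log\frac{h_{i,u}^2}{\rho\,h_{i,u}}\ \ge\ M\log\frac M{\sum\rho}.$$

Since $a\ge0$, the Markov property and the Feynman-Kac formula give

$$h_{i,u+\delta}\le e^{-\delta(L-a/32)}\,h_{i,u},\qquad\delta>0.$$

Hence, by (4.4) and (5.4), the upper right derivative of $M$ is at most

$$-\frac1{16}\sum_i\nu_i\Big\{32\,\mathcal E(h_{i,u})-\sum a\,h_{i,u}^2\Big\}\le-\frac M{16}\Big\{\log\frac M{\Phi(1)}-12\Big\}.$$

So $M$ cannot cross the level $e^{12}\Phi(1)$. Q.e.d.

PROOF OF (2.2). By homogeneity and continuity, we may assume that $\mu=g^2$ is a positive probability vector. Write $J=J(\mu)$, $v=T\mu$ and $\varphi=\log_+(\mu/v)$.

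*A change of measure.* Define a measure $\mathbb W$ on triples $(\omega,U,I)$ as follows. The chain $\omega$ runs on $[0,s]$, started from counting measure. The time $U$ is uniform on $[0,s]$. Given both, $I=i$ with probability $\nu_if_i(\omega_U)$. Let

$$d\mathbb P=g(\omega_0)\,g(\omega_s)\exp\Big\{\int_0^s\frac{Lg}g(\omega_u)\,du\Big\}\,d\mathbb W .$$

The operator $L-Lg/g$ annihilates $g$. So, by the Feynman-Kac formula, $\mathbb P$ is a probability measure under which every $\omega_u$ has law $\mu$. Both measures are invariant under time reversal, and they have the same conditional law of $(U,I)$ given $\omega$. In this proof, $\mathbb E$ refers to $\mathbb P$.

Let $D$ be any one of $\mu(\omega_0)$, $\mu(\omega_s)$ and $m_I$. Then $D\,d\mathbb W$ is a probability measure, and the relative entropy of $\mathbb P$ with respect to it is

$$sJ+\sum\mu\log\mu-\mathbb E\log D\le144\,J .$$

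For $D=m_I$, this uses (4.3). The variational formula for relative entropy, applied to $\log(1+Z)$, shows that for $Z\ge0$,

$$(5.5)\qquad \int ZD\,d\mathbb W\le1\quad\Longrightarrow\quad\mathbb E\log_+Z\le K\overset{\rm def}=144J+1 .$$

*The two ends of the path.* Since $v=RG\mu$ and $R=\int_0^\infty e^{-u}P_u\,du$, we have $P_sv\le e^sv$. Apply (5.5) to $Z=e^{-s}v(\omega_s)/v(\omega_0)$ with $D=\mu(\omega_0)$, and to $Z=\mu(\omega_0)/\mu(\omega_s)$ with $D=\mu(\omega_s)$. It follows that

$$(5.6)\qquad \mathbb E\{\varphi(\omega_0)-\varphi(\omega_s)\}_+\le2K+s .$$

*Paths along which the piece grows back.* Let $\theta=\log_+(f_I/\rho)(\omega_U)$, and define the events

$$\mathcal A^+=\{\theta\le A(U,s)\},\qquad \mathcal A^-=\{\theta\le A(0,U)\}.$$

Read the path backward from time $s$ to time $U$. On $\mathcal A^+$, the minimum in (5.1) is attained by its first entry, so

$$(5.7)\qquad \mathbb W[\,\mathcal A^+,\ I=i,\ \omega_s=x\,]\le\nu_ih_i(x).$$

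Put

$$Z_1=1_{\mathcal A^+}\,\frac{\mu\,\min\{h_I,\sigma_o\}}{h_I\,G\mu}(\omega_s),\qquad Z_2=1_{\mathcal A^+}\,\frac{h_I}{\sigma_o}(\omega_s).$$

By (5.7) and the definitions of $G$ and $\sigma_o$, (5.5) applies to $Z_1$ with $D=m_I$, and to $Z_2$ with $D=\mu(\omega_s)$. On $\mathcal A^+$,

$$\frac\mu v(\omega_s)=Z_1\,\max\{1,Z_2\}\,\frac{G\mu}{RG\mu}(\omega_s),$$

and the last factor has mean at most $J+1$ by (3.2). Therefore

$$(5.8)\qquad \mathbb E[\,\varphi(\omega_s);\ \mathcal A^+\,]\le2K+J+1 .$$

*Time reversal.* By the definition of $a$, the conditional mean of $\theta$ given $\omega$ is $\bar a=s^{-1}\int_0^sa(\omega_u)\,du$. So $\theta\le2\bar a$ with conditional probability at least $\frac12$. Since $A(0,U)+A(U,s)=4\bar a$, we conclude that

$$\mathbb P[\,\mathcal A^+\cup\mathcal A^-\mid\omega\,]\ge\tfrac12 .$$

Time reversal exchanges $\mathcal A^+$ and $\mathcal A^-$. Hence

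$$\mathbb E\min\{\varphi(\omega_0),\varphi(\omega_s)\}\le4\,\mathbb E[\,\varphi(\omega_s);\ \mathcal A^+\,].$$

Together with (5.6) and (5.8), this gives

$$\sum\mu\varphi=\mathbb E\,\varphi(\omega_0)\le4(2K+J+1)+2K+s\le C_1(J+1).$$

Q.e.d.

## 6. COUNTING SMALL EIGENVALUES

MICLO (2015) showed that hyperboundedness limits the number of small eigenvalues. His proof uses the higher-order Cheeger inequalities of LEE, OVEIS GHARAN and TREVISAN (2014). We need a bound that is linear in $\Phi$ and allows nonconstant weights. We borrow their spectral embedding, and test (2.2) on random functions.

PROOF OF (2.4). Put $b^2=8C_1+4$, $\varepsilon=4/b^2$ and $N=N(\varepsilon)$. Let $F(x)\in\mathbb R^N$ list the values at $x$ of the first $N$ orthonormal eigenvectors. One of these is constant, so $\kappa=|F|^2$ is positive. With $\psi=F/|F|$, we have

$$(6.1)\qquad \sum\kappa=N,\qquad \sum_{x'}\kappa(x')\langle\psi(x),\psi(x')\rangle^2=1 .$$

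Let $Z$ be standard normal in $\mathbb R^N$, and set $\mu=\kappa\exp\{b\langle Z,\psi\rangle-b^2/2\}$. Then $\mathbb E\mu=\kappa$. With primes denoting values at $x'$,

$$\mathbb E(\sqrt\mu-\sqrt{\mu'})^2=\kappa+\kappa'-2|F||F'|\,e^{-b^2|\psi-\psi'|^2/8}\le\tfrac14b^2\,|F-F'|^2 .$$

Thus $\mathbb EJ(\mu)\le\frac14b^2\varepsilon N=N$, and (2.2) gives

$$(6.2)\qquad \mathbb E\sum\mu\log\frac\mu{T\mu}\le2C_1N .$$

Fix $x$, and reweight the law of $Z$ by $\mu(x)/\kappa(x)$. This shifts its mean to $b\psi(x)$. Then $\log\mu(x)$ has mean $\log\kappa(x)+b^2/2$, while $T\mu(x)$ has mean

$$\sum_{x'}T(x,x')\,\kappa(x')\,e^{b^2\langle\psi(x),\psi(x')\rangle}\le e^{b^2/4}\,T\kappa(x)+16\,e^{b^2}\sigma(x).$$

Here we used (6.1) for the terms whose inner product exceeds $\frac14$. Since $\sum T\kappa\le N$, Jensen's inequality and the log-sum inequality bound the left side of (6.2) from below by

$$N\Big\{\tfrac14b^2-\log\Big(1+16\,e^{b^2}N^{-1}\sum\sigma\Big)\Big\}.$$

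As $\frac14b^2=2C_1+1$, the logarithm must be at least $1$. So $N\le C\sum\sigma\le C\,\Phi(1)$. Q.e.d.

## 7. THE PILOT ESTIMATOR

The pilot comes from the testing method of LE CAM (1973) and BIRGÉ (2006). We include the short argument.

PROOF OF LEMMA (2.5). Let $N=N(\lambda)$ and $\eta^2=\max\{16B/\lambda,\,8N\}$. Let $\mathcal N$ be a maximal $\eta$-separated subset of $\{\alpha\in[0,1]^n:\mathcal E(\alpha)\le B\}$. Each point of $\mathcal N$ is within $\eta/4$ of its projection on the first $N$ eigenvectors, so the projections are $\eta/2$-separated. By comparison of volumes, a ball of radius $(j+1)\eta$ contains at most $(4j+5)^N$ points of $\mathcal N$.

For $\alpha,\beta\in\mathcal N$, let $\psi=(\alpha-\beta)/(\alpha+\beta)$, with $0/0=0$. Say that $\alpha$ *beats* $\beta$ if

$$(7.1)\qquad \sum\psi\,\{2z-\tfrac12(\alpha^2+\beta^2)\}\ge0 .$$

Of any two points, at least one beats the other. Let $r(\beta)$ be the largest distance from $\beta$ to a point that beats it, and let $\gamma$ minimize $r$ over $\mathcal N$. Then $\|\gamma-\beta\|\le r(\beta)$ for all $\beta\in\mathcal N$.

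Choose $\beta\in\mathcal N$ within $\eta$ of $g=\sqrt p$, and suppose that $d=\|\alpha-\beta\|\ge10\eta$. Since $|\psi|\le1$ and $|\psi|\beta\le|\alpha-\beta|$, the sum (7.1) has mean

$$\sum\psi(g^2-\beta^2)-\tfrac12d^2\le2d\eta+\eta^2-\tfrac12d^2\le-\tfrac14d^2 .$$

Its variance is at most $2\|\psi g\|^2\le3d^2$, and its centered terms are bounded by $2$. By Bernstein's inequality, $\alpha$ beats $\beta$ with probability at most $e^{-d^2/102}$. Consequently,

$$\mathbb E\,r(\beta)^2\le100\,\eta^2+\eta^2\sum_{j\ge10}(j+1)^2(4j+5)^N e^{-j^2\eta^2/102}\le C\eta^2,$$

because $(4j+5)^N\le e^{j^2\eta^2/200}$ for $j\ge10$, and $\eta^2\ge8$. Q.e.d.

## 8. UNKNOWN ROUGHNESS

We combine the estimators of Proposition (2.6) by sequential Bayes mixing, cf. YANG and BARRON (1999). There is only one observation per design point, so the sample must be split with some care.

PROOF OF THEOREM (1.8)(a). Note that $1\le\Psi\le n$. Consider those $j\in\{1,\dots,n\}$ for which the class $\{p:\Psi(\mathrm{RP}(p))\le j\}$ is nonempty, and let $B_j$ be the supremum of $\mathrm{RP}$ over the class. Since $\Psi$ is concave, it is continuous on $(0,\infty)$, and so $\Psi(B_j)\le j$.

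Toss independent fair coins $\zeta(x)\in\{0,1\}$. The vectors $\zeta y$ and $\zeta(1-y)$ each follow the model (1.1), with means $p/2$ and $(1-p)/2$. Apply Proposition (2.6) with $B=B_j$ to each, obtaining $q_j$ and $q_j'$, and put $p_j=q_j/(q_j+q_j')$. The inequality $\log u\le u-1$ gives

$$\Lambda(p,p_j)\le \mathrm{KL}(p,2q_j)+\mathrm{KL}(1-p,2q_j').$$

So $\mathbb E\,\Lambda(p,p_j)\le Cj$ whenever $\Psi(\mathrm{RP}(p))\le j$.

If $\zeta(x)=0$, let $\hat p(x)$ be the average of the $p_j(x)$, with weights proportional to

$$\frac1{j(j+1)}\prod_{x'<x,\ \zeta(x')=0}p_j(x')^{y(x')}\{1-p_j(x')\}^{1-y(x')} .$$

If $\zeta(x)=1$, define $\hat p(x)$ by repeating the whole construction with this one coin reset to $0$. Then $\hat p(x)$ is independent of $\zeta(x)$. Hence $\mathbb E\,\Lambda(p,\hat p)$ is twice the expected loss on the set $\{\zeta=0\}$.

Condition on the coins and on all the $p_j$. The responses on $\{\zeta=0\}$ keep their original law. By the chain rule, the expected loss on this set is the relative entropy of that law with respect to the mixture of the product laws given by the $p_j$. For each $j$, this is at most $\Lambda(p,p_j)+\log\{j(j+1)\}$.

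Now take $j=\lceil\Psi(\mathrm{RP}(p))\rceil$. Finally, by convexity of the loss, averaging $\hat p$ over the auxiliary randomization does not increase the risk. Q.e.d.

## 9. THE LOWER BOUND

The extremal functions of (1.6) supply an unfavorable prior. We superpose about $\Phi(t)$ of them, each so faint that it has a fair chance of leaving no trace in the data.

(9.1) LEMMA. *Let $\rho$ attain $\Phi(t)$. Then $\rho\le1$, and $\rho=\sum_i\nu_if_i$ for finitely many $\nu_i>0$ and probability vectors $f_i$ that give equality in (1.6).*

PROOF. Let $\mathcal K$ be the compact set of probability vectors giving equality. Suppose that $\rho$ lies outside the convex cone generated by $\mathcal K$. By separation, there is a $W$ with $\sum W\rho<0$ and $\sum Wf>0$ on $\mathcal K$. For small $\delta>0$, the weight $\rho e^{\delta W}$ is then admissible, by compactness, and has smaller mass. This contradiction proves the representation.

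Let $g_i=\sqrt{f_i}$, and let $x$ maximize $\rho$. By Lemma (3.3) and Cauchy-Schwarz,

$$\sum_i\nu_if_i(x)\log\frac{f_i(x)}{\rho(x)}=t\sum_{x'}w(x,x')\Big\{\rho(x)-\sum_i\nu_ig_i(x)g_i(x')\Big\}\ge0 .$$

So $\rho(x)\le f_i(x)\le1$ for some $i$. Q.e.d.

PROOF OF THEOREM (1.8)(b). The upper bound follows from part (a). For the lower bound, choose $t$ with $tB=\Phi(t)$, and write $\Phi=\Phi(t)$. Then $\Psi(B)\le2\Phi$. Let $\hat p$ have maximal risk $r<\infty$ over $\{\mathrm{RP}\le B\}$. By convexity, we may take it to be nonrandomized. We must show that $r\ge c\,\Phi$.

First consider $p\equiv0$ and $p\equiv1/(2n)$. The data vanish identically with probability $1$ in the first case, and at least $\frac12$ in the second. Since $\Lambda(p,\hat p)\ge\|\sqrt p-\sqrt{\hat p}\|^2$, the triangle inequality gives $2^{-1/2}\le\sqrt r+\sqrt{2r}$. So $r\ge1/12$.

Define $\delta$ by $\log(1/\delta)=1+10e^3$, and let $m=\lfloor\delta\Phi\rfloor$. In view of the above, we may assume that $m\ge1$.

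*The prior.* With the notation of Lemma (9.1), let

$$\kappa_i=tJ(f_i)=\sum f_i\log\frac{f_i}\rho,\qquad b_i=\frac{f_i}{1+\kappa_i}.$$

Draw $i_1,\dots,i_m$ independently with probabilities $\nu_i/\Phi$, and put

$$\mu=b_{i_1}+\dots+b_{i_m},\qquad p=1-e^{-\mu}.$$

Both $\sqrt p$ and $\sqrt{1-p}$ are $1$-Lipschitz functions of $\sqrt\mu$. So $\mathrm{RP}(p)\le2J(\mu)\le2m/t\le B$ for every draw.

Write $f,b,\kappa$ for the quantities with index $i_1$, and let $\beta=\mathbb E(1+\kappa)^{-1}$ and $A=r+m\beta$. Then $\mathbb E\sum p\le m\beta$. The summand of $\mathrm{KL}(p,\hat p)$ is at least $p\log_+(p/\hat p)-p$, and also at least $\frac12\hat p-p$. Therefore

$$(9.2)\qquad \mathbb E\sum p\log_+\frac p{\hat p}\le A,\qquad \mathbb E\sum\hat p\le2A .$$

*Hiding one term.* Given the indices, generate independent Poisson counts with means $b_{i_j}(x)$, and let $y(x)=1$ if any count at $x$ is positive. This realizes (1.1). Let $y'$ be the data formed from the counts with $j\ge2$, and put $v=\mathbb E\,\hat p(y')$. Given all the indices and the other counts, those with $j=1$ all vanish with probability at least $1/e$, and then $y=y'$. By (9.2), it follows that $\sum v\le2eA$.

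Fix $x$. Since $\rho\le1$, the mean of $\mu(x)-b(x)$ is at most $\delta$. By Markov's inequality, the two events $\mu(x)-b(x)\le1$ and $\hat p(y')(x)\le4v(x)$ hold together with probability at least $\frac12$, and they are jointly independent of $i_1$. So, given $i_1$, with probability at least $1/(2e)$ we have both $\mu(x)\le2$ and $\hat p(y)(x)\le4v(x)$.

Using $p\ge\mu e^{-\mu}$ and the symmetry between the $m$ terms, we obtain from (9.2)

$$(9.3)\qquad A\ \ge\ m\,\mathbb E\sum be^{-\mu}\log_+\frac{be^{-\mu}}{\hat p}\ \ge\ \frac m{2e^3}\,\mathbb E\sum b\log\frac b{4e^2v+\delta\rho}.$$

The last logarithm is at least

$$\log\frac f\rho-\log(1+\kappa)+\log\frac1\delta-\frac{4e^2v}{\delta\rho}.$$

Now $\mathbb Eb\le\rho/\Phi$ and $\kappa-\log(1+\kappa)\ge\frac12(1+\kappa)-1$. So (9.3) gives

$$A\ge\frac m{2e^3}\Big\{\frac12+10e^3\beta-\frac{8e^3A}{\delta\Phi}\Big\}\ge\frac m{4e^3}+5m\beta-4A .$$

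Since $A=r+m\beta$, this says that $r\ge m/(20e^3)\ge c\,\Phi$. Q.e.d.

## 10. LATTICES, EXPANDERS AND THE SPECTRUM

For every connected graph and every $t>0$,

$$(10.1)\qquad \max\Big\{c\,N(\varepsilon/t),\ \sum_xe^{-tL(x,x)}\Big\}\le\Phi(t)\le\operatorname{tr}e^{-tL}.$$

The lower bounds come from (2.4) and the beginning of § 3. For the upper bound, let $f=g^2$ be a probability vector, with $g\ge0$. By Cauchy-Schwarz, $(P_{t/2}g)^2(x)\le P_t(x,x)$. By (3.2) and continuity, $2\sum f\log(g/P_{t/2}g)\le tJ(f)$. So the diagonal of the heat kernel is $t$-admissible, cf. DAVIES and SIMON (1984).

We also use that $\Psi(B)\ge\min\{t_oB,\Phi(t_o)\}$ for any $t_o>0$, because $\Phi$ is nonincreasing.

PROOF OF COROLLARY (1.9). By the Main Theorem, it suffices to estimate $\Psi$.

(a) The eigenvalues are sums of $d$ numbers of the form $4\sin^2(\pi j/2m)$, $0\le j<m$. Each of these lies between $4j^2/m^2$ and $\pi^2j^2/m^2$. So (10.1) gives $\Phi(t)\asymp1+nt^{-d/2}$ for $t\ge1$. Take $t_o=(n/B)^{2/(d+2)}$, and recall that $\Psi\ge1$.

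(b) Here (10.1) gives $ne^{-t\Delta}\le\Phi(t)\le1+ne^{-t\lambda}$. For the upper bound, take $t=\lambda^{-1}\log(n/B)$. For the lower bound, take $t_o=(2\Delta)^{-1}\log(n/B)$, so that $\Phi(t_o)\ge\sqrt{nB}\ge B\log(n/B)$. The assertion about square roots follows from Lemma (2.5), since $N(\lambda/2)=1$.

(c) By (10.1), $\Psi\le H$. For the reverse comparison, let

$$M(u)=\operatorname{tr}e^{-2uL}=\sum_x\|P_u(x,\cdot)\|^2 .$$

The argument for (5.4) applies to the functions $P_u(x,\cdot)$, with unit coefficients and with a weight $\rho$ attaining $\Phi(1)$. Together with (1.6), it gives $M'\le-2M\log\{M/\Phi(1)\}$. Hence

$$\log\{M(u)/\Phi(1)\}\le e^{-2u}\log n .$$

Take $2u=\ell=\log\log n$ and rescale. Then $\operatorname{tr}e^{-\ell tL}\le e\,\Phi(t)$ for all $t$, and so $H\le e\,\ell\,\Psi$.

The first of the two graphs is the cube $\{0,1\}^d$ with unit weights. The inequality of GROSS (1975) states that $\sum f\log(nf)\le J(f)$ for all probability vectors $f$ on the cube. Thus $\Phi(1)=1$ and $\Psi(1)\le2$. The ordered eigenvalues of the cube satisfy $\lambda_1=0$ and $\lambda_2=\dots=\lambda_{d+1}=2$.

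The second graph comes from a construction of the type in SOULES (1983). Let $A_k$ average the coordinates $k,\dots,n$ and leave the others fixed. These are nested orthogonal projections, and $A_k$ has rank $k$. Therefore

$$L'=\sum_{k=1}^{n-1}(\lambda_{k+1}-\lambda_k)(I-A_k)$$

has the eigenvalues $\lambda_1,\dots,\lambda_n$. Its off-diagonal entries are negative and its rows sum to zero, so it is the Laplacian of a connected weighted graph. For $x\le d$, we have $L'(x,x)\le\lambda_{x+1}=2$. By (10.1), this graph has $\Phi(t)\ge de^{-2t}$, and so $\Psi(1)\ge\frac12\log d\ge\frac12\log\log n$. Q.e.d.
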